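# Range-Only Safe and Secure Circumnavigation under Steering Lag: Failure and Repair of Barrier Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle that measures only its range to a stationary target can be confined to an annulus, from any initial heading, by a barrier that commands arbitrarily fast turns near the boundary. We ask what remains of this guarantee when the turn rate is produced by an actuator. The speed is constant, the range is exact, and the actuator is linear and unsaturated. For barrier-plus-damping commands and an actuator of relative degree $m\ge1$, confinement from all initial states holds if and only if the $m$-th moment of the barrier diverges at both boundary circles. The controller of Singh and Jain therefore fails under every such actuator. Steepening its barrier is not enough: under any first-order lag, a barrier whose slope tends to infinity drives an open set of initial states to the boundary. We then give a range-only controller with one state for an unknown first-order lag in a known interval $[T_-,T_+]\subset(0,\infty)$. It confines every solution, keeps all signals bounded, and reaches the desired orbit asymptotically from almost every initial state. Its filter bandwidth grows as the inverse square of the clearance, and no smaller exponent works in this family of controllers.

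## I. Introduction

A robot circling a hostile target must neither come too close to it nor leave its sensing range. Singh and Jain [1] meet both requirements using only range measurements, by adding a barrier term to a one-state output feedback. Their guarantee holds for every initial heading. It relies on the robot executing large turn commands instantly, whereas a physical robot steers through a servo. This paper asks whether the guarantee survives the servo and, if it does not, what restores it.

Range-only circumnavigation without distance constraints is treated in [2], [3]. Constraints are enforced in [4] using range and range rate, and in [5] using a differentiator and a higher-order control barrier function. All these designs take the turn rate as the input. Unmodeled actuators are known to cause violations of barrier constraints, and [6] gives a robust state-feedback remedy. Higher-order barrier functions [7] can include a known actuator, but they use the state and certify only a subset of the initial conditions. Derivative-free funnel controllers [8] use gains that grow near the constraint, an idea we borrow. They assume a nonvanishing input gain, while the gain from turn rate to range changes sign with the heading.

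A unicycle whose turn rate depends only on position moves like a charge in a magnetic field. Martins [9] proved confinement by fields that are not integrable along normals to the boundary, under a condition on their tangential derivative; see also [10]. For radial fields this is the actuator-free counterpart of our first theorem. To our knowledge, the case with an actuator has not been studied.

- *Summary of Contributions:* Theorem 1 characterizes the barriers that remain safe under a given linear actuator. Theorem 2 shows that, in the range-only architecture of [1], any first-order lag makes the boundary attract an open set of states if the barrier's slope tends to infinity. Theorem 3 restores safety and almost global convergence for an unknown first-order lag with known positive bounds. Theorem 4 shows that the bandwidth exponent of this controller cannot be lowered.
- *Main Features:* The new controller has the same order and the same barrier as that of [1]. It measures neither range rate nor turn rate. Its safety guarantee allows any initial heading, turn rate and controller state. The lag need not be small.

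*Preliminaries.* The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Let $G$ be an increasing homeomorphism from an open interval onto $\mathbb R$. Define the nonnegative functions

$$D_G(\gamma,w)=\int_{G^{-1}(w)}^{\gamma}(G(s)-w)\,ds,\qquad R_G(\gamma,w)=(G(\gamma)-w)(\gamma-G^{-1}(w)).$$

The first is the gap in Young's inequality, familiar from the stability theory of monotone nonlinearities [11].

**Lemma 1.** *The function $D_G$ is $\mathcal C^1$, and*

$$\dot D_G=(G(\gamma)-w)\dot\gamma-(\gamma-G^{-1}(w))\dot w .$$

*Moreover, $D_G\to\infty$ as $|w|\to\infty$, locally uniformly in $\gamma$.*

*Proof.* The definition gives $\partial_\gamma D_G$. The same area equals $\int_w^{G(\gamma)}(\gamma-G^{-1}(s))\,ds$, which gives $\partial_wD_G=G^{-1}(w)-\gamma$. The last claim follows because $G^{-1}(w)$ tends to the ends of the interval as $w\to\pm\infty$. ∎

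## II. System Model, Problem Description and Solution Methodology

### A. System Model and Problem Description

Place the target at the origin and rescale time so that the robot has unit speed. Its position $X$ and heading $\theta$ satisfy

$$\dot X=\mathbf t=(\cos\theta,\sin\theta),\qquad \dot\theta=\omega .$$

Put $\mathbf n=(-\sin\theta,\cos\theta)$, $r=|X|$, $\gamma=r^2/2$, $p=X\cdot\mathbf t$ and $L=-X\cdot\mathbf n$. Then

$$\dot\gamma=p,\qquad \dot p=1-L\omega,\qquad \dot L=p\,\omega,\qquad p^2+L^2=r^2. \tag{1}$$

The safety, desired and sensing radii satisfy $0<r_i<d<r_o$. Write

$$I=(\gamma_i,\gamma_o)=(r_i^2/2,\ r_o^2/2),\qquad N(\gamma)=(\gamma-\gamma_i)(\gamma_o-\gamma).$$

Thus $N$ is comparable to the *clearance*, the distance from the robot to the boundary of the annulus.

The command $u$ acts through a linear actuator of relative degree $m\ge1$,

$$\dot\xi=A\xi+Bu,\qquad \omega=\Gamma\xi. \tag{2}$$

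The main example is the first-order lag

$$\dot\omega=a(u-\omega),\qquad a=1/T>0. \tag{3}$$

A closed loop is called *safe* if every solution with $r_i<r(0)<r_o$ exists and stays in the open annulus for all $t\ge0$. The initial heading, actuator state and controller state are arbitrary. This covers both "safe" and "secure" in the sense of [1].

**Problem 1.** Given $0<T_-\le T_+$, find one controller that measures only $r$ and has the following properties under (3) for every $T\in[T_-,T_+]$. The loop is safe, each solution has bounded control signals, and $r(t)\to d$ from almost every initial state.

### B. Solution Methodology

A *barrier* is a continuous, piecewise $\mathcal C^1$, strictly increasing function $F:I\to\mathbb R$ whose primitive $\Phi$ tends to $+\infty$ at both ends of $I$. Such a function is onto. We first study the commands

$$u=F(\gamma)+\Omega(\beta),\qquad \beta=\gamma-\kappa\chi,\qquad \dot\chi=\beta, \tag{4}$$

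where $\kappa>0$ and $\Omega$ is locally Lipschitz with $\Omega(0)=0$. Since $\dot\beta=p-\kappa\beta$ and $|p|<r_o$, the signal $\beta$ is bounded along each solution.

The range-only controller of [1] is (4), with its damping gain absorbed into $\Omega$ and with the barrier

$$F_0=\frac1d+k_2\,\frac{r-d}{r\,[\delta^2-(r-d)^2]},\qquad k_2>0. \tag{5}$$

Here $\delta=r_o-d$ for $r>d$, and $\delta=d-r_i$ otherwise.

Our analysis tracks the energy

$$H=\Phi(\gamma)-L,\qquad \dot H=(F(\gamma)-\omega)\,p. \tag{6}$$

For $F=F_0$, this is the function $V_1$ of [1] up to a positive factor and an additive constant. By Lemma 1, a turn rate that lags behind $F$ makes $H-D_F(\gamma,\omega)$ increase at the rate $aR_F$. We show that this effect dominates the damping in (4) near the boundary, and then we reverse its sign.

Let $\psi=\psi(x)=x/(1+|x|)$. This function is $\mathcal C^1$ and satisfies

$$1-2|\psi|\le\psi'\le1,\qquad 0\le|x|\psi'\le|\psi|,\qquad \psi^2\le x\psi,\qquad |x|=|\psi|+x\psi. \tag{7}$$

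**Lemma 2.** *Let $F=F_0$ and $b=k_2/2$.*

*(a) $N^2F'\asymp1$, $N(1+|F|)\asymp1$, and $\Phi=b\ln(1/N)+O(1)$.*

*(b) The function $rF$ has positive one-sided derivatives in $r$. It equals $1$ only at $r=d$, and it equals $-1$ at exactly one radius $r_-\in(r_i,d)$.*

*(c) If $x=N(\gamma)(F(\gamma)-w)$, then $R_F(\gamma,w)\ge c\,x\psi$ and $R_F(\gamma,w)\ge c\,(\gamma-F^{-1}(w))^2$.*

*Proof.* See the Appendix. ∎

**Remark 1.** In every loop below, the actuator and controller states obey linear equations whose coefficients and forcing are bounded while $\gamma$ stays in a compact subset of $I$. Also $|\dot X|=1$. Hence, if a solution has a finite maximal time $t^*$, then $X(t)$ converges to a point of a boundary circle as $t\to t^*$.

## III. Barrier Controllers under Actuator Dynamics

### A. An Exact Safety Criterion

The first result makes no assumption on the poles, zeros or sign of the actuator.

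**Theorem 1.** *Let $F$ be a barrier. The loop (1), (2), (4) is safe if and only if*

$$\int N(\gamma)^m\,|F(\gamma)|\,d\gamma\quad\text{diverges at both ends of } I. \tag{8}$$

*If the integral converges at one end, then an open set of initial states reaches the corresponding circle in finite time. This set includes states with $\xi(0)=0$. The same conclusions hold with $\Omega(p)$ in place of $\Omega(\beta)$.*

*Proof.* We use only the boundedness of the damping term.

*Necessity.* Suppose the integral converges at one end, and let $n$ be the distance to that circle. Start with $n(0)<n_0$, $|\xi(0)|<1$ and $|\beta(0)|<1$. Let the heading be within $\pi/12$ of the radial direction pointing to that circle.

While this angle is at most $\pi/3$, we have $\dot n\le-1/2$. Therefore $t\le2n_0$, and $t-s\le2n(s)$ for $s\le t$. The step response of (2) is $O(t^m)$, so

$$|\theta(t)-\theta(0)|\le Cn_0+C\int_0^t(t-s)^m|F|\,ds\le Cn_0+C\int_0^{n_0}n^m|F|\,dn .$$

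The radial direction itself turns by at most $2n_0/r_i$. For small $n_0$, the angle consequently stays below $\pi/6$, and $n$ reaches zero by time $2n_0$.

*Sufficiency.* Assume (8), and suppose that $t^*<\infty$ for some solution. By Remark 1, $X\to X^*$ with $|X^*|=r_*\in\{r_i,r_o\}$. Put $f(t)=|F(\gamma(t))|$. Since $|\dot\gamma|\le r_o$,

$$N\le C(t^*-t),\qquad \int^{t^*}N^mf\,dt=\infty. \tag{9}$$

On a short final interval $[t_0,t^*)$, the sign of $F$ is constant. Reflecting the path changes the signs of $\omega$ and $L$ and preserves $r$. We may therefore assume that

$$\omega(t)=\omega_0(t)+\int_{t_0}^t h(t-s)f(s)\,ds. \tag{10}$$

Here $\omega_0$ and $\dot\omega_0$ are bounded, and $h(s)=h_0s^{m-1}(1+O(s))$ is analytic with $h_0>0$.

By (9) and monotone convergence, $\int_{t_0}^t(t-s)^jf(s)\,ds\to\infty$ for $0\le j\le m$. Taking $t_0$ close to $t^*$, we obtain $\theta\to\infty$ and $\omega\to\infty$. If $m\ge2$, we also obtain $\dot\omega\to\infty$.

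Let $\rho=1/\omega$. The center of curvature $P=X+\rho\mathbf n$ satisfies $\dot P=\dot\rho\,\mathbf n$ and tends to $X^*$. Hence

$$|X^*-P(t)|\le\int_t^{t^*}|\dot\rho|\,ds. \tag{11}$$

*Case $m\ge2$.* Eventually $\rho$ decreases to zero, so the right side of (11) equals $\rho(t)$. This is the Tait–Kneser nesting of osculating circles [12]. With $Z=X^*-X(t)$, we get

$$|Z|^2\le2\rho\,Z\cdot\mathbf n,\qquad r^2-r_*^2=|Z|^2-2Z\cdot X^*.$$

Since $\theta\to\infty$, the vector $\mathbf n$ takes every direction arbitrarily close to $t^*$. If $r_*=r_o$, choose a time with $\mathbf n=-X^*/r_o$. Then $r\ge r_o$. If $r_*=r_i$, choose a time with $\mathbf n=X^*/r_i$ and $\rho\le r_i$. Then $r^2-r_i^2\le2(\rho-r_i)Z\cdot\mathbf n\le0$. Both conclusions contradict $t<t^*$.

*Case $m=1$.* Here $|h'|\le Ch$ near zero. Differentiating (10) gives $\dot\omega\ge h_0f-C\omega$ near $t^*$, and so $\dot\rho\le C\rho$. Gronwall's inequality yields

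$$\int_t^{t^*}|\dot\rho|\,ds=\rho(t)+2\int_t^{t^*}\max(\dot\rho,0)\,ds\le C\rho(t).$$

By (11), $|X^*-X|\le C\rho$. Thus $y=\gamma-r_*^2/2$ satisfies $\omega|y|\le C$. From (1),

$$\frac{d}{dt}(\omega y-L)=y\,\dot\omega .$$

The function $\omega y-L$ is bounded and $y$ has a fixed sign, so $\int^t|y|\dot\omega\,ds$ is bounded. However, $|y|\dot\omega\ge cNf-C$, whose integral diverges by (9). This is a contradiction. ∎

**Corollary 1.** *Both controllers of [1] are unsafe under every actuator (2), including (3) with arbitrarily small $T$. A barrier with $|F|\asymp N^{-q}$ near both ends is safe exactly when $q\ge m+1$. A barrier with $|F|\asymp\exp(1/N)$ near both ends is safe for every actuator (2).*

The first claim holds because $N|F_0|$ is bounded.

### B. Attraction to the Boundary

Corollary 1 suggests steepening the barrier. This prevents contact, but the robot may then approach the boundary forever.

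**Theorem 2.** *Consider (1), (3), (4) with any $T>0$. Let $F$ be a barrier with $F'\to\infty$ at one end of $I$, and let $r_*$ be the corresponding radius. There is an open set $\mathcal U$ of initial states from which*

$$r(t)\to r_*\quad\text{and}\quad|\omega(t)|\to\infty\qquad\text{as } t\to t^*\le\infty .$$

*For some $n_0>0$, this set contains every state with $|r-r_*|<n_0$, $\beta=0$ and $\omega=F(\gamma)$, whatever the heading. For $F=F_0$ and $T\le1$, one can take $n_0=c\sqrt T$, with $c$ independent of $T$.*

*Proof.* The set $|\beta|<r_o/\kappa$ is forward invariant. Choose $k$ such that $|\Omega(\beta)|<k|\beta|$ for $0<|\beta|\le r_o/\kappa$, and put

$$M=2k\sqrt{1+a^2/\kappa^2}.$$

Choose $\gamma_1$ such that $F'>M$ and $r|F|>1$ on the collar between $\gamma_1$ and $r_*^2/2$. Let $G=F-M\gamma$ on this collar. Extend $G$ affinely beyond $\gamma_1$ to an increasing homeomorphism onto $\mathbb R$.

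Write $\nu=\Omega(\beta)$, and introduce auxiliary variables by

$$\dot w=a(G(\gamma)-w),\qquad \dot e=p-ae,\qquad \dot g=a(\nu-g),$$

with $w(0)=\omega(0)-M\gamma(0)$ and $e(0)=g(0)=0$. While the robot is in the collar, $\omega=w+M(\gamma-e)+g$, because both sides solve (3) with the same initial value. Define

$$W=H-D_G(\gamma,w)-\Big(\frac M2e^2-ge+\frac{g^2}{M}\Big)-\frac{ak^2}{2M\kappa}(\beta-e)^2 .$$

The quadratic form in parentheses is nonnegative, so

$$W\le\Phi(\gamma)+r_o-D_G(\gamma,w). \tag{12}$$

We have $F-\omega=(G-w)+Me-g$. By (6) and Lemma 1, the first three terms of $W$ have derivative

$$aR_G+\frac a{2M}\big[(Me+\nu-2g)^2+M^2e^2-\nu^2\big].$$

For the last term, Young's inequality gives

$$\frac d{dt}(\beta-e)^2=2(\beta-e)(ae-\kappa\beta)\le\kappa\big[(1+a^2/\kappa^2)e^2-\beta^2\big].$$

Consequently,

$$\dot W\ge\frac a{2M}\Big[\frac34M^2e^2+k^2\beta^2-\nu^2\Big]\ge0, \tag{13}$$

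and $\dot W=0$ forces $e=\beta=0$.

Let $\mathcal U$ consist of the initial states in the open collar with $|\beta(0)|<r_o/\kappa$ and $W(0)>\Phi(\gamma_1)+r_o$. This set is open. By (12) and (13), its solutions never reach $\gamma_1$.

If $\beta(0)=0$ and $\omega(0)=F(\gamma(0))$, then $W(0)=H(0)$. Such a state of the collar lies in $\mathcal U$ whenever

$$\Phi(\gamma(0))>\Phi(\gamma_1)+2r_o,$$

which determines $n_0$. For $F_0$ and $T\le1$, we have $M\le C/T$. Lemma 2(a) then allows $N(\gamma_1)=c\sqrt T$, and the last inequality holds once $N(\gamma(0))<cN(\gamma_1)$. This gives $n_0=c\sqrt T$.

It remains to prove convergence. If $t^*<\infty$, it follows from Remark 1. Suppose instead that $t^*=\infty$ and $r\not\to r_*$. Then $\gamma(t_j)$ stays in a compact subset of $I$ along some sequence $t_j\to\infty$. By (12) and Lemma 1, $w(t_j)$ is bounded, and so are $p,L,\beta,e,g$.

The autonomous system for these variables therefore has a limit point, which lies in the open collar by (12). Since $W$ is monotone, it is constant along the solution through this point. On that solution $e=\beta=0$, and hence $p=0$. Equations (1) and (3) then give $F=\omega=1/L=\pm1/r$, contrary to the choice of collar.

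Thus $r\to r_*$. If $t^*=\infty$, then $u$ tends to infinity with a fixed sign, and so does $\omega$. If $t^*<\infty$, then $\int^{t^*}|F|\,dt=\infty$ because $\Phi\to\infty$, and (3) again gives $|\omega|\to\infty$. ∎

## IV. Lyapunov Functions and Controller Design

### A. Controller Design

From now on $F=F_0$, $D=D_F$ and $R=R_F$. Fix $\bar T>T_+$ and a smooth bandwidth $\ell:I\to(0,\infty)$. We propose

$$\dot z=\ell(\gamma)\,(F(\gamma)-z),\qquad u=z+\bar T\,\ell(\gamma)\,(F(\gamma)-z). \tag{14}$$

This controller filters the barrier and applies more lead than the largest admissible lag. It uses only $r$ and its own state $z$.

Put $\mu=\bar T/T>1$, and replace the coordinate $\omega$ by $w$ through $\omega=\mu z-(\mu-1)w$. With $\epsilon=F-z$, equations (3) and (14) give

$$\dot w=a(z-w),\qquad F-\omega=\mu\epsilon-(\mu-1)(F-w). \tag{15}$$

The lagged signal $w$ enters $\omega$ with a negative coefficient, so the lag now removes energy.

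The equilibria in the coordinates $(p,L,z,w)$ satisfy $p=0$, $z=w=F$ and $LF=1$. By Lemma 2(b), there are exactly two. They are the counterclockwise orbit $\mathcal O_+$ of radius $d$ and the clockwise orbit $\mathcal O_-$ of radius $r_-$.

**Theorem 3.** *There is $\ell_0>0$, depending only on $r_i,d,r_o,k_2,T_-,T_+$ and $\bar T$, with the following property. If $\ell\ge\ell_0N^{-2}$ on $I$, then for every $T\in[T_-,T_+]$:*

*(a) The loop (1), (3), (14) is safe. Along each solution, the clearance is bounded away from zero and $z,\omega,u$ are bounded.*

*(b) Every solution converges to $\mathcal O_+$ or $\mathcal O_-$. The orbit $\mathcal O_+$ is asymptotically stable, and the initial states converging to $\mathcal O_-$ form a set of measure zero.*

*In particular, (14) solves Problem 1.*

### B. Construction of the Lyapunov Function

*Proof.* All constants depend only on the listed parameters. In particular, they do not depend on $\ell$ or on the solution. Differential relations hold almost everywhere in time, which accommodates the corner of $F$ at $r=d$. Set

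$$x=N(F-w),\qquad \zeta=N(1-LF),\qquad S=N^2F'.$$

The quantities $p,L,N,N',NF,\zeta$ are bounded, and $S\asymp1$.

*Step 1: energy.* Let $E=H+(\mu-1)D(\gamma,w)$. By (6), (15) and Lemma 1,

$$\dot E=\mu\epsilon p-(\mu-1)aR(\gamma,w)+(\mu-1)a\,\epsilon\,(\gamma-F^{-1}(w)).$$

Lemma 2(c) and Young's inequality give

$$\dot E\le-c\,x\psi+C\epsilon^2+C|\epsilon p|. \tag{16}$$

*Step 2: cross terms.* To absorb $|\epsilon p|$, we need dissipation in $p$ that is uniform up to the boundary. We obtain it from bounded cross terms, following the strictification method [13]. Equations (1) and (15) give

$$\begin{aligned}
N\dot x&=Sp+N'px-aNx+aN^2\epsilon=Sp+O(|x|+|\epsilon|),\\
N\dot p&=\zeta+L\,(\mu N\epsilon-(\mu-1)x)=\zeta+O(|x|+|\epsilon|),\\
N\dot\zeta&=p\,(N'\zeta-N^2F\omega-LS)=p\,O(1+|x|+|\epsilon|).
\end{aligned}$$

Using (7), the boundedness of $p$ and $\zeta$, and Young's inequality, we find

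$$\begin{aligned}
\frac d{dt}(Np\psi)&=N'p^2\psi+\psi N\dot p+p\psi'N\dot x\\
&\ge Sp^2-C\big(|p\psi|+|\zeta\psi|+x\psi+|\epsilon\psi|+|\epsilon p|\big)\\
&\ge cp^2-C\big(x\psi+\epsilon^2+|\zeta\psi|\big),\\[4pt]
\frac d{dt}(Np\zeta)&\ge\zeta^2-Cp^2-C(|\zeta|+p^2)(|x|+|\epsilon|)\\
&\ge\tfrac12\zeta^2-C\big(p^2+x\psi+\epsilon^2\big).
\end{aligned}$$

Let $J=Np(\psi+\lambda_1\zeta)$, with $\lambda_1>0$ small enough to keep the coefficient of $p^2$ positive. Absorbing $|\zeta\psi|$ by Young's inequality gives

$$|J|\le C,\qquad \dot J\ge c(p^2+\zeta^2)-C(x\psi+\epsilon^2). \tag{17}$$

*Step 3: filter error.* Since $\dot\epsilon=F'p-\ell\epsilon$,

$$\frac d{dt}(N^2\epsilon^2)=2NN'p\,\epsilon^2+2S\epsilon p-2\ell N^2\epsilon^2\le(C-2\ell_0)\epsilon^2+C|\epsilon p|. \tag{18}$$

Define

$$V=E-\lambda_2J+N^2\epsilon^2.$$

Choose $\lambda_2>0$ so small that (16) dominates the $x\psi$ term in (17). Then absorb $|\epsilon p|$ into $p^2$ and $\epsilon^2$. Finally, choose $\ell_0$ large. This yields

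$$\dot V\le-c\,(x\psi+p^2+\zeta^2+\epsilon^2). \tag{19}$$

*Step 4: confinement and convergence.* We have

$$V\ge\Phi(\gamma)+(\mu-1)D(\gamma,w)+N^2\epsilon^2-C.$$

By Lemmas 1 and 2, the sublevel sets of $V$ are compact subsets of $\{(p,L,z,w):\gamma\in I\}$. This proves (a).

The right side of (19) is continuous and vanishes only at $\mathcal O_\pm$. Barbalat's lemma and connectedness of limit sets show that each solution converges to one of them.

At both equilibria $V=H$. By Lemma 2(b), $\Phi-r$ is minimized at $r=d$, so $V(\mathcal O_+)<V(\mathcal O_-)$. Every nonconstant solution strictly decreases $V$ toward one of these values. Hence $\mathcal O_+$ is the unique minimizer of $V$, and it is asymptotically stable.

*Step 5: the exceptional set.* The vector field is smooth near $\mathcal O_-$, where $L=-r_-$. Linearizing (1) there gives $\ddot{\tilde\gamma}=-r_-^{-2}\tilde\gamma+r_-\tilde\omega$. Up to a positive factor, the characteristic polynomial is therefore

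$$(s^2+r_-^{-2})(s+\ell)(1+Ts)-r_-F'\ell\,(1+\bar Ts).$$

By Lemma 2(b), $-1/r_-+r_-^2F'>0$. The polynomial is thus negative at $s=0$ and has a positive root.

By the center-stable manifold theorem [14], the solutions that remain near $\mathcal O_-$ lie in a $\mathcal C^1$ manifold of positive codimension. The basin of $\mathcal O_-$ lies in countably many backward-flow images of this manifold. These flow maps are locally Lipschitz, so the basin has measure zero. ∎

**Remark 2.** The clockwise orbit of radius $r_-$ also solves the lag-free loops of [1]. Their convergence statements therefore need an exceptional set as well. This reflects the usual obstruction to global asymptotic stability on a state space with a circle factor [15].

## V. Analysis of the Filter Bandwidth

The exponent $2$ has a simple interpretation. With $\ell$ frozen, the transfer function from $F$ to $\omega$ provides phase lead only below a frequency of order $\sqrt\ell$. Near the boundary, the robot turns at a rate of order $1/N$. The next theorem proves that slower power-law growth of the bandwidth loses safety.

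**Theorem 4.** *Let $0<T<\bar T$ and $\ell=\ell_0N^{-q}$, with any $\ell_0>0$ and $0\le q<2$. Then a nonempty open set of initial states of (1), (3), (14) reaches the outer circle in finite time.*

*Proof.* If $q=0$, the map from $F$ to $\omega$ is a linear system of relative degree one, and Theorem 1 applies with $\Omega=0$.

Let $0<q<2$. Put $Y=\gamma_o-\gamma$, and now take $x=N(F-z)$. We work in the region

$$\mathcal R=\{Y<Y_1,\ z>0,\ N|w|<\eta\}.$$

Constants may depend on $q,\ell_0,T$, but not on the small number $Y_1$. In $\mathcal R$ we have $Y\asymp N\asymp1/F$. Fix $\eta\in(0,1]$ so small that

$$N\omega+\mu x=\mu NF-(\mu-1)Nw\asymp1 .$$

*Step 1: an increasing function.* Let

$$K=\mu\,(\Phi-D(\gamma,z))-L+(\mu-1)wY .$$

By (1), (15) and Lemmas 1 and 2,

$$\dot K=\mu\ell R(\gamma,z)+(\mu-1)a(z-w)Y\ge c\,\ell\,x\psi-C .$$

Here $N\dot x=Sp+N'px-\ell Nx$ and $N\dot p=O(1+|x|)$. For small $Y_1$, it follows that

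$$\begin{aligned}
\frac d{dt}(Np\psi)&\ge cp^2-C(1+\ell N)|\psi|-Cx\psi,\\
\frac d{dt}(-NpL)&=-N'p^2L-NL+N\omega\,(r^2-2p^2)\ge c-Cp^2-C|x| .
\end{aligned}$$

Let $J=Np(\psi-\lambda L)$, with $\lambda>0$ small. By (7) and Young's inequality,

$$|J|\le CN,\qquad \dot J\ge c_0-C(1+\ell N)^2x\psi$$

for some $c_0>0$. Choose $0<\sigma<\min(q,2-q)$ so small that $\sigma|N'pJ|/N\le c_0/2$. Note that $N^{-\sigma}(1+\ell N)^2=o(\ell)$ as $N\to0$. For small $Y_1$, the function $U=K+N^{-\sigma}J$ therefore satisfies

$$\dot U\ge cY^{-\sigma},\qquad U=\mu\,(\Phi-D(\gamma,z))+O(1)\le\mu b\ln(1/Y)+C \tag{20}$$

in $\mathcal R$. In particular, $\dot U\ge\mu b\Lambda$, where $\Lambda=cY_1^{-\sigma}$.

*Step 2: solutions that stay in $\mathcal R$.* Start in the open set

$$Y(0)<Y_0,\qquad F(\gamma(0))/2<z(0)<F(\gamma(0)),\qquad |w(0)|<1,$$

where $Y_0$ is much smaller than $Y_1$. Whenever $0<z\le F(\gamma)$, Lemma 2(a) gives

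$$\Phi(\gamma)-D(\gamma,z)=\Phi(F^{-1}(z))+z\,(\gamma-F^{-1}(z))\ge b\ln z-C. \tag{21}$$

Suppose the solution is in $\mathcal R$ on $[0,t]$, and let $s\le t$. Let $s'$ maximize $z$ on $[0,s]$. Either $s'=0$ or $\dot z(s')\ge0$, so (21) applies at $s'$. Together with (20), this gives

$$\mu b\ln(1/Y(t))+C\ge U(s')+\mu b\Lambda(t-s')\ge\mu b\,[\ln z(s)+\Lambda(t-s)]-C .$$

Equivalently,

$$z(s)Y(t)\le C\exp(-\Lambda(t-s)).$$

Taking $s=0$ gives $Y(t)\le CY_0$. Since $|w(t)|\le1+a\int_0^tz\,ds$, we also obtain $N|w|\le C(Y_1+1/\Lambda)$.

Choose $Y_1$ so that the last bound is at most $\eta/2$. Then choose $Y_0$ so that $CY_0\le Y_1/2$. The condition $z>0$ persists because $F>0$ in $\mathcal R$. Hence the solution never leaves $\mathcal R$.

By (20), $\dot U\ge c\exp(\sigma U/(\mu b))$, which forces $t^*<\infty$. By Remark 1, the robot reaches the outer circle. ∎

**Corollary 2.** *For $q\ge0$, the controller (14) with $\ell=\ell_0N^{-q}$ solves Problem 1 for some $\ell_0>0$ if and only if $q\ge2$.*

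## VI. Conclusion and Future Remarks

For commands of the form (4), each unit of actuator relative degree costs one power of the clearance in the safety criterion. Under a first-order lag, even a safe barrier of this form attracts some trajectories to the boundary if its slope tends to infinity. Filtering the barrier, with excess lead and a bandwidth proportional to the inverse square of the clearance, removes both failures with one controller state.

Theorem 3 requires a positive lower bound on the lag, and its signal bounds depend on the initial state. We have not treated saturation, measurement noise, or convergence under actuators of higher order.

## Appendix

*Proof of Lemma 2.* Put $e_r=r-d$ and $Q=\delta^2-e_r^2$, so that $Q\asymp N$. Direct calculation gives

$$rF'=k_2\Big[\frac d{r^2Q}+\frac{2e_r^2}{rQ^2}\Big],\qquad \Phi=\frac\gamma d+\frac{k_2}2\ln\frac{\delta^2}Q+\text{const},\qquad \frac{d(rF)}{dr}=\frac1d+k_2\frac{\delta^2+e_r^2}{Q^2}.$$

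Since $Q+e_r^2\asymp1$, these formulas and (5) prove (a). They also prove (b), because $rF$ runs from $-\infty$ to $+\infty$ and equals $1$ at $d$.

For (c), let $h=|\gamma-F^{-1}(w)|$, so that $R_F=|x|h/N$. The bound $F'\ge c$ gives $R_F\ge ch^2$. If $h\le N(\gamma)/(2\sup|N'|)$, then $N\ge N(\gamma)/2$ between $\gamma$ and $F^{-1}(w)$. Part (a) then gives $|x|\le Ch/N$. In all cases, therefore, $h\ge cN\min(1,|x|)$. Hence $R_F\ge c|x|\min(1,|x|)\ge c\,x\psi$. ∎
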